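# Three children suffice: identifying and learning causal models with perturbed latent confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbations with unknown targets can reveal causal structure, but they may also act on hidden confounders. For linear models with additive interventions, known guarantees in this situation require a sparse graph with few dense confounders, or prior knowledge of the latent perturbations. They come without an efficient algorithm. We find the exact condition: no nonzero combination of the latent loading vectors may be supported on two or fewer intervention targets. If it fails, no number of environments identifies the model. If it holds with $h\ge2$ perturbed confounders, then $2h+4$ generic environments identify the effects of all interventions, in polynomial time. When all $p$ observed variables are perturbed, this gives the weighted DAG with up to $p-2$ confounders, without sparsity or faithfulness. We also give a polynomial-time estimator that replaces genericity by explicit conditions. With $m$ environments of $n\ge2$ observations each, its error is of order $n^{-1/2}m^{-1/4}$, and this rate is minimax optimal.

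## 1 Introduction

Conditional independences determine a causal graph only up to Markov equivalence, and hidden confounders obscure even that. Data from several environments carry more information, also when nobody knows which variables were perturbed. Most methods for such data assume that the confounding is the same in every environment. Yet a perturbation with unknown targets has no reason to spare the variables that went unmeasured.

Taeb, Gamella, Heinze-Deml and Bühlmann (2021) introduced a linear model in which $p$ observed and $h$ latent variables may all be perturbed. They showed that it is unidentifiable without restrictions and gave two sufficient conditions. The first asks for dense latent effects and a sparse graph, and it forces $32dh<p$, where $d$ is the maximal degree of the moral graph. The second asks that the latent perturbations be scalar and approximately known. Their estimator optimizes a nonconvex likelihood over candidate DAGs, and they left a provably correct search open.

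Two questions therefore remain. Exactly which perturbed confounders can be tolerated? Can the model then be learned efficiently?

In this paper, one condition answers both. When all observed variables are perturbed, it says that *every latent direction acts directly on at least three observed variables*. We call it the three-children condition and prove the following.

1. **It is necessary and sufficient** (Theorem 6). For every DAG, all edge weights and every loading matrix of rank $h\ge 2$, it decides whether $2h+4$ generic environments identify the model. In the worst case, order $h$ environments are needed.
2. **It gives a polynomial-time algorithm** (Theorem 6). The algorithm is told neither $h$, nor the targets, nor any candidate graph.
3. **It helps under partial interventions** (Corollary 8). For generic dense loadings, the confounding can be removed when $h+2d+2\le p$, in place of $32dh<p$.
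4. **It gives finite-sample guarantees** (Theorems 9 and 10). A semidefinite estimator attains the optimal rate in $n$ and $m$ without any genericity assumption.

The proofs rest on a cubic polynomial identity (Lemma 4). It isolates each intervention from the confounders, even when the confounders span all but two dimensions.

### 1.1 Related work

Gamella et al. (2022) characterize the equivalence classes of this model without latent variables. The backShift procedure (Rothenhäusler et al., 2015) allows confounders that are not perturbed. Zou, Li and Lin (2026) likewise require the cross-products of the errors to be uncorrelated with their auxiliary variables. Xu, Hyvärinen and Magliacane (2026) let the confounded errors change in particular ways, such as coordinatewise rescaling or hard interventions. Yang, Salehkaleybar and Kiyavash (2023) allow latent targets but aim to recover the target set. Kivva et al. (2025) prove non-identifiability for a treatment and an outcome in two environments when both the treatment noise and the confounder change. The dense-effects condition of Taeb et al. builds on Chandrasekaran, Parrilo and Willsky (2012) and Frot, Nandy and Maathuis (2019).

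| Work | Latent perturbations | Main restriction | Search over DAGs |
|---|---|---|---|
| backShift; Zou et al. | none | stable confounding | not needed |
| Taeb et al., §3.2 | arbitrary | dense effects, $32dh<p$ | candidates required |
| Taeb et al., §3.3 | scalar | approximately known | candidates required |
| This paper | generic (§3), general (§4) | three children; allows $h=p-2$ | not needed |

*Table 1: Guarantees under unknown additive interventions. Those of Taeb et al. can apply with fewer environments than ours.*

Our condition on the loadings is classical. Anderson and Rubin (1956) showed that it is necessary for identifying a factor model, where in general it is not sufficient. Cai et al. (2023) assume three observed children per confounder in a non-Gaussian causal model. Other work on heterogeneous or non-Gaussian data builds the confounders from independent sources (Salehkaleybar et al., 2020; Adams, Hansen and Zhang, 2021; Schkoda, Robeva and Drton, 2024; Cai and Hara, 2026). Pairs of observations from many environments are used by Guo et al. (2023) and by Karlsson and Krijthe (2023).

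Several of our tools are borrowed. Algorithm 1 uses rank drops at source nodes, as Schkoda et al. do, and the linearization of De Lathauwer (2006). Lemma 14 is a form of a condition in Domanov and De Lathauwer (2013). Algorithm 2 uses sum-of-squares rounding (Henrion and Lasserre, 2005; Barak, Kelner and Steurer, 2015; Ma, Shi and Steurer, 2016). Its analysis uses a determinant argument from optimal design (Kiefer and Wolfowitz, 1960) and spectral averaging in the manner of Wegner (1981).

The guarantees of Johnston, Lovitz and Vijayaraghavan (2023) and of Dastidar, Weicht and Wein (2025) for finding rank-one matrices in a subspace assume generic generators. Our subspace has an arbitrary nuisance part, which may contain a continuum of rank-one matrices.

### 1.2 Notation

Let $[p]=\{1,\dots,p\}$ and let $\mathbf e_j$ be the coordinate vectors. The space $\mathbb S$ of symmetric $p\times p$ matrices has dimension $N=p(p+1)/2$ and carries the Frobenius inner product and norm. For a subspace $G\subseteq\mathbb R^p$, $\mathbb S(G)$ consists of the matrices in $\mathbb S$ with columns in $G$. We write $x\vee v=xv^T+vx^T$, and $Y\otimes Y'$ is the operator $Z\mapsto\langle Y',Z\rangle Y$. For matrices $F,Q,R,Z\in\mathbb S$, the lower-case letter denotes the quadratic form, as in $f(x)=x^TFx$. Running times count arithmetic operations and exact eigenvalue computations.

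## 2 Modeling framework and the three-children condition

### 2.1 Modeling framework

In environment $e\in[m]$, the observed vector satisfies
$$X^e=BX^e+\Gamma H^e+\eta^e+\epsilon^e+\delta^e. \tag{2.1}$$
The matrix $B$ is the weighted adjacency matrix of a DAG. The loading matrix $\Gamma\in\mathbb R^{p\times h}$ has rank $h$, without loss of generality. The vectors $H^e$, $\eta^e$ and $\epsilon^e+\delta^e$ are centered and uncorrelated, with the following covariances.

- The perturbed confounders $H^e$ have covariance $\Psi_e\succ0$.
- The noise plus the additive intervention, $\epsilon^e+\delta^e$, has diagonal covariance $\Omega_e\succ0$.
- The stable confounding $\eta^e$ has an arbitrary covariance that does not depend on $e$.

The targets are $\mathcal I=\{i:[\Omega_e]_{ii}\text{ depends on }e\}$. The model of Taeb et al. is the Gaussian case with $\eta^e=0$.

Let $A=(\mathrm{Id}-B)^{-1}$. Its column $A_i$ lists the total effects of $X_i$. Put $a_i=A_i/\|A_i\|$ and $G=\mathrm{col}(A\Gamma)$. The covariances $\Sigma_e$ of $X^e$ satisfy
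$$D_e:=\Sigma_e-\Sigma_1=\sum_{i\in\mathcal I}\lambda_{e,i}\,a_ia_i^T+A\Gamma(\Psi_e-\Psi_1)\Gamma^TA^T,$$
where $\lambda_{e,i}=\|A_i\|^2[\Omega_e-\Omega_1]_{ii}$. Hence every $D_e$ lies in
$$\mathcal L=\sum_{i\in\mathcal I}\mathbb R\,a_ia_i^T+\mathbb S(G). \tag{2.2}$$
We call the sequence $(\lambda_{e,i}a_ia_i^T)_{e\in[m]}$ the *component* of target $i$.

**Definition 1 (Identified model).** A model is *identified* if every model (2.1) with the same covariances, at most $h$ perturbed confounders and at most $|\mathcal I|$ targets has the same set of components.

If $\mathcal I=[p]$, the components determine $B$ and all $\Omega_e-\Omega_1$. Indeed, the rows of $[a_1,\dots,a_p]^{-1}$ are multiples of those of $\mathrm{Id}-B$. By acyclicity, exactly one ordering of these rows has no zero on the diagonal (Shimizu et al., 2006).

### 2.2 The three-children condition

**Definition 2 (Three-children condition).** A target $i$ is *separated* if $a_i\notin G$ and $a_i\notin G+\mathbb Ra_j$ for every other target $j$. The *three-children condition* holds if all targets are separated. Equivalently, no nonzero vector in $\mathrm{col}(\Gamma)$ is supported on a set of at most two targets.

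The condition does not involve $B$. For generic loadings it can be read off the graph.

**Proposition 3 (Graphical form).** *Let $\mathcal I=[p]$ and fix the support of $\Gamma$. For almost all weights, $\Gamma$ has rank $h$ and satisfies the three-children condition if and only if every set of $s\ge1$ latent variables has at least $s+2$ observed children.*

Dense loadings thus qualify exactly when $h\le p-2$. So does the sparse pattern $H_l\to X_l,X_{l+1},X_{l+2}$ with $l\le p-2$.

For $\kappa\in(0,1]$, call a target $i$ *$\kappa$-separated* if $a_i$ has distance at least $\kappa$ from each subspace in Definition 2 and the least singular value of $[a_1,\dots,a_p]$ is at least $\kappa$. Put $\Lambda=3p\kappa^{-3}$.

**Lemma 4 (Cubic identity).** *Let $a_1,\dots,a_p$ be any basis of unit vectors, and let target $i$ be $\kappa$-separated. There is $Q_i\in\mathbb S$ with $\|Q_i\|\le\kappa^{-2}$ such that $q_i(a_i)=1$ and $q_i$ vanishes on $G$ and on every other $a_j$. For each unit vector $v\perp a_i$,*
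$$q_i(x)\,v^Tx=\sum_l r_l(x)\,y_l^Tx,\qquad R_l\in\mathcal L^\perp,\qquad\sum_l\|R_l\|\|y_l\|\le\Lambda. \tag{2.3}$$
*Consequently, for unit vectors $x$ and $v\perp a_i$,*
$$|q_i(x)|\operatorname{dist}(x,\mathbb Ra_i)\le\Lambda\operatorname{dist}(xx^T,\mathcal L),\qquad\operatorname{dist}(a_i\vee v,\mathcal L)\ge1/\Lambda. \tag{2.4}$$
*If all targets are separated, the sum (2.2) is direct, and $xx^T\in\mathcal L$ exactly when $x\in G\cup\bigcup_{i\in\mathcal I}\mathbb Ra_i$.*

Both statements are proved in Appendix A.

## 3 Identifiability guarantees

Throughout this section the covariances $\Sigma_e$ are known exactly.

### 3.1 Impossibility results without the three-children condition

**Proposition 5 (Equivalent models).** *Suppose that target $i$ is not separated. For every $B$, every $m$ and all perturbations, a continuum of models has the same covariances, the same $h$ and the same targets, but different components for $i$. If a vector in $\mathrm{col}(\Gamma)$ is supported on exactly $i$ and one other target, these models can be chosen to have different matrices $B$.*

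The proof is in Appendix B. The construction preserves the restriction $\eta^e=0$.

### 3.2 Identification in polynomial time from few environments

Below, "almost all perturbations" refers to Lebesgue measure on the parameters $([\Omega_e]_{ii})_{i\in\mathcal I}$ and $\Psi_e$ for $e\ge2$. All other parameters are arbitrary.

**Theorem 6 (Exact criterion and efficient recovery).** *Fix any acyclic $B$, any target set $\mathcal I$ and any $\Gamma$ of rank $h\ge2$. Let $m\ge2h+4$.*

*(a) If the three-children condition fails, the model is not identified, whatever the perturbations.*

*(b) If it holds, the model is identified for almost all perturbations. For almost all perturbations, Algorithm 1 also returns $G$ and the components with probability one, in time polynomial in $p$ and $m$. When $\mathcal I=[p]$, it returns $B$.*

For a tuple $(E_e)$ in $\mathbb S$, write $\mathcal R(c)=\mathrm{span}\{E_ec\}_e$. The *probes* of the tuple are the coordinate vectors, together with the vectors $\mathbf e_j+t\mathbf e_l$, $j\ne l$, at which $\dim\mathcal R$ is below its maximum over $t\in\mathbb R$. These values of $t$ are roots of a nonzero minor of degree at most $p$. So there are at most $p^3$ probes, and they can be computed in polynomial time.

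**Algorithm 1: Recovery from exact covariances**

1. **Deflate.** Start with $E_e=D_e$ for $e\ge2$. While some probe $c$ has $\dim\mathcal R(c)=1$, replace each $E_e$ by $E_e-E_ecc^TE_e/(c^TE_ec)$.
2. **Form candidates.** For all probes $c,c'$ of the final tuple, possibly equal, let $G'=\mathcal R(c)\cap\mathcal R(c')$.
3. **Decompose.** For each candidate, let $\Pi$ be the orthogonal projection onto $G'^\perp$. Compute $U=\sum_e\mathrm{col}(D_e\Pi)$ and
$$\mathcal Q=\{Q\in\mathbb S(U):\ \Pi D_eQD_{e'}\Pi\text{ is symmetric for all }e,e'\}.$$
Let $a_i'$ be the unit generalized eigenvectors, on $U$, of two independent Gaussian elements of $\mathcal Q$.
4. **Verify.** Accept if the $a_i'$ form a real basis of $U$, are all separated relative to $G'$, and satisfy $D_e\in\sum_i\mathbb R\,a_i'a_i'^T+\mathbb S(G')$ for all $e$.
5. **Output** an accepted $G'$ of least dimension and the resulting components. If there are $p$ components, convert them to $B$.

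Theorem 6 is proved in Appendix C. The restriction $h\ge2$ cannot be dropped. A single perturbed confounder contributes a rank-one term, just as a target does. If it acts on a source node that is a target, the two can exchange roles. Salehkaleybar et al. (2020) describe the same exchange in non-Gaussian models.

The number of environments in Theorem 6 does not grow with $p$, and its order in $h$ is optimal.

**Proposition 7 (Necessary number of environments).** *If $p\ge h+2$ and $2\le m\le(h+1)/2$, there are $B$ and $\Gamma$ satisfying the three-children condition with $\mathcal I=[p]$ such that, for almost all parameters $(\Omega_e,\Psi_e)_{e\in[m]}$, the covariances do not determine $B$.*

The proof is at the end of Appendix C.

### 3.3 Removing the confounding under partial interventions

When $\mathcal I\ne[p]$, the components do not determine the whole graph. A sparsity condition then lets us remove the latent effects entirely. Let $d\ge1$ bound the degree of the moral graph. Let $T=\mathrm{col}((\mathrm{Id}-B)^T\Omega_1^{-1}\Gamma)$, with orthogonal projection $P_T$. Taeb et al. assume $32d\max_j\|P_T\mathbf e_j\|^2<1$.

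**Corollary 8 (Deconfounding).** *Let $\eta^e=0$, $h\ge2$ and $m\ge2h+4$. Suppose that every nonzero vector in $T$ has more than $2d+2$ nonzero entries. Then, for almost all perturbations, the unconfounded covariances $A\Omega_eA^T$ can be computed from the $\Sigma_e$.*

*The hypothesis on $T$ holds for almost all $\Gamma$ if $h+2d+2\le p$. It also follows from the assumption of Taeb et al., and in that case the computation takes polynomial time.*

The proof is in Appendix D. What remains is a problem without latent variables, whose interventional equivalence class is characterized by Gamella et al. (2022).

## 4 Estimation under general latent perturbations

We now drop genericity and exact covariances. Each environment supplies $n\ge2$ independent observations, the environments are independent, and $\mathbb E\|X^e\|^4\le\mu$.

### 4.1 A semidefinite estimator

Let $\bar\Sigma$ be the average of the $\Sigma_e$, and define an operator on $\mathbb S$ by
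$$C=\frac1m\sum_e(\Sigma_e-\bar\Sigma)\otimes(\Sigma_e-\bar\Sigma).$$
Its range $\mathcal V$ is contained in $\mathcal L$. To estimate $C$, take two disjoint subsamples of size $\lfloor n/2\rfloor$ from each environment. Use the sample second moments of the first in the left factors and those of the second in the right factors. Let $\hat C$ be the self-adjoint part of the result.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $x\in\mathbb R^p$ of degree at most six such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}\phi^2\ge0$ whenever $\deg\phi\le3$;
- $\tilde{\mathbb E}[(\|x\|^2-1)\phi]=0$ whenever $\deg\phi\le4$.

These are semidefinite constraints of polynomial size.

**Algorithm 2: Recovery from samples**

**Input:** $\hat C$ and parameters $\tau,\sigma,\kappa>0$. Put $\rho=\sqrt{2\tau/\sigma}$ and $\|Y\|_{\hat C}^2=\tau\langle Y,(\hat C+2\tau\,\mathrm{Id})^{-1}Y\rangle$.

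1. **Relax.** Among pseudo-expectations with $\tilde{\mathbb E}\|xx^T\|_{\hat C}^2\le4\rho^2$, maximize to within $1$ the log-determinant of the inner product $\langle F,F'\rangle_\rho=\tilde{\mathbb E}[ff']+\rho\langle F,F'\rangle$. If there is none, return the empty set.
2. **Diagonalize.** Draw a standard Gaussian $Z\in\mathbb S$. Find a $\langle\cdot,\cdot\rangle_\rho$-orthonormal basis $F_1,\dots,F_N$ that diagonalizes the form $\tilde{\mathbb E}[zff']$.
3. **List.** For each $l$, record a top unit eigenvector of $\tilde{\mathbb E}[f_l^2\,xx^T]$.
4. **Filter.** Keep a listed vector $x$ if
$$\|xx^T\|_{\hat C}\le\sqrt\rho\qquad\text{and}\qquad b(x):=\min_{v\perp x,\ \|v\|=1}\|x\vee v\|_{\hat C}\ge\frac1{4\Lambda}.$$
Scan the survivors by increasing $\|xx^T\|_{\hat C}$. Drop any that is within $\kappa/2$, up to sign, of one already retained.
5. **Output** the retained vectors. If there are $p$, invert the matrix they form and permute its rows to maximize the least absolute diagonal entry. Scale the rows to unit diagonal to obtain $\mathrm{Id}-\hat B$.

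### 4.2 Finite-sample guarantees

Let $\mathcal E=\{Y:\sigma\,Y\otimes Y\preceq C\}$, an ellipsoid in $\mathcal V$, and let $\nu\in(0,1]$.

**Assumption A1 (three children).** Every target is $\kappa$-separated.

**Assumption A2 (heterogeneous interventions).** For each target $i$, regress $[\Omega_e]_{ii}$ across environments on an intercept, the other $[\Omega_e]_{jj}$ and the entries of $\Psi_e$. The mean squared residual is at least $\sigma$.

**Assumption A3 (no latent direction is perturbed in isolation).** For every unit $g\in G$ with $\operatorname{dist}(gg^T,\mathcal V)\le\nu$, there is a unit $v\perp g$ with $\operatorname{dist}(g\vee v,\mathcal E)\le1/(8\Lambda)$.

Let $\mathcal U=\mathrm{span}\{\Psi_e-\Psi_1\}$. Assumption A2 allows the perturbations to be correlated, but it requires $m>|\mathcal I|+\dim\mathcal U$.

Assumption A3 excludes the exchange described in Section 3.2. Given A1 and A2, it holds for small enough $\sigma$ and $\nu$ provided that
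$$0\ne uu^T\in\mathcal U\quad\Longrightarrow\quad u\vee v\in\mathcal U\ \text{ for some }v\notin\mathbb Ru. \tag{4.1}$$
For $h\ge2$, this covers freely varying $\Psi_e$. It also covers $\Psi_e=\psi_e\mathrm{Id}$ with the $\psi_e$ unknown.

**Theorem 9 (Estimation).** *There is a universal polynomial $K=K(p,1/\kappa,1/\alpha)$ with the following property. For $\alpha\in(0,1/2)$, run Algorithm 2 with*
$$\tau=\frac{6p\mu}{\alpha n\sqrt m},\qquad\text{so that}\qquad\rho=\Big(\frac{12p\mu}{\alpha\sigma}\Big)^{1/2}n^{-1/2}m^{-1/4}.$$
*It runs in polynomial time, and with probability at least $1-2\alpha$:*

*(a) Whatever the $\Psi_e$ are, the list contains a vector within $K\rho$ of $\pm a_i$ for every target $i$ that itself meets the requirements in A1 and A2.*

*(b) If A1–A3 hold and $K\rho\le\nu^4$, the output consists of exactly one vector per target, within $K\rho$ of $\pm a_i$. If also $\mathcal I=[p]$, then $\|\hat B-B\|\le K\rho$.*

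The proof is in Appendix E. In the last case, thresholding $\hat B$ recovers the DAG once all nonzero weights exceed $2K\rho$ in absolute value. The rate cannot be improved, even in the original model of Taeb et al.

**Theorem 10 (Minimax lower bound).** *Let $p=4$, $h=2$ and $\mathcal I=[4]$. There are positive constants $\kappa,\sigma,\nu,\mu,c,m_0$ such that the following holds for all $m\ge m_0$ and $n\ge2$. For every estimator $\hat B$, some Gaussian model with $\eta^e=0$ and $\Psi_e=\psi_e\mathrm{Id}$ satisfies A1–A3 and the moment bound, and has*
$$\mathbb P\big(\|\hat B-B\|\ge c\,n^{-1/2}m^{-1/4}\big)\ge1/3.$$

The proof is in Appendix F.

### 4.3 Guarantees for non-Gaussian models

Non-Gaussian noise can take the place of interventions. Consider $n$ observations of $X=BX+\Gamma H+\eta+\epsilon$. Here $\epsilon_1,\dots,\epsilon_p,H,\eta$ are centered and independent, $\eta$ is Gaussian, and the coordinates of $H$ may be arbitrarily dependent. Suppose that $\mathbb E\|X\|^8\le\mu^2$ and that each $\epsilon_i$ has fourth cumulant at least $k_0>0$ in absolute value. Let $\mathcal K$ be the fourth cumulant of $X$, viewed as an operator on $\mathbb S$, and let $\hat{\mathcal K}$ be its plug-in estimate.

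**Corollary 11 (One environment).** *Put $\mathcal I=[p]$, $C=\mathcal K^2$, $\hat C=\hat{\mathcal K}^2$ and $\tau=200\mu^2/(\alpha^2n)$, and let $\sigma\le\kappa^4k_0^2$. Under A1, the conclusions of Theorem 9 hold without A2, with $\rho=\sqrt{2\tau/\sigma}$ of order $n^{-1/2}$.*

The proof is in Appendix E.4.

## 5 Discussion and Future Work

With enough environments, the obstacle posed by $h\ge2$ generically perturbed confounders is a latent direction that acts on only one or two targets. Without such a direction, the interventions can be separated from the confounding in polynomial time, however dense the graph.

The two algorithms have different limitations. Algorithm 1 needs few environments, but we analyzed it only for exact covariances and generic perturbations. Algorithm 2 is stable, but it needs more environments than targets, and its semidefinite program is large. We have not tested either numerically. A stable method for general latent perturbations with $O(h)$ environments remains open, as does the best constant between Theorem 6 and Proposition 7.

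# Supplementary Material

## A Proofs of Proposition 3 and Lemma 4

*Proof of Proposition 3.* The two properties together say that $\Gamma$ has rank $h$ after any two rows are deleted. A generic matrix with prescribed support has full column rank exactly when its columns can be matched to distinct rows. By Hall's theorem, this survives every deletion of two rows exactly when each set of $s\ge1$ columns meets at least $s+2$ rows. ∎

*Proof of Lemma 4.* Let $c_1,\dots,c_p$ be the basis dual to $a_1,\dots,a_p$, so that $\|c_j\|\le1/\kappa$. Choose $u\perp G$ with $u^Ta_i=1$ and $\|u\|\le1/\kappa$. For each target $j\ne i$, choose $u_j$ with the same three properties and also $u_j\perp a_j$. For $j\notin\mathcal I$, put $u_j=u$.

The form $q_i(x)=(u^Tx)(c_i^Tx)$ has the stated norm and values. For $j\ne i$,
$$q_i(x)\,c_j^Tx=\big[((u-u_j)^Tx)(c_i^Tx)\big]\,c_j^Tx+\big[(u_j^Tx)(c_j^Tx)\big]\,c_i^Tx .$$
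Both bracketed forms vanish on $G$ and on $a_l$ for every $l\in\mathcal I$. Their matrices therefore lie in $\mathcal L^\perp$, and their norms are at most $2\kappa^{-2}$ and $\kappa^{-2}$. Since $v=\sum_{j\ne i}(v^Ta_j)c_j$, summing gives (2.3).

For the first inequality in (2.4), take $v$ along the projection of $x$ onto $a_i^\perp$. For the second, differentiate (2.3) at $a_i$ in direction $v$. This gives $1=\sum_l\langle R_l,a_i\vee v\rangle\,y_l^Ta_i$.

If all targets are separated, $\langle Q_i,\cdot\rangle$ extracts the coefficient of $a_ia_i^T$ in (2.2), so the sum is direct. Let $xx^T\in\mathcal L$. If some $q_i(x)\ne0$, then $x\in\mathbb Ra_i$ by (2.4). Otherwise $xx^T\in\mathbb S(G)$, so $x\in G$. ∎

## B Proof of Proposition 5

There is a vector $\Gamma u$ with support $\{i\}$, or with support $\{i,j\}$ for another target $j$.

In the first case, scale so that $\Gamma u=\mathbf e_i$. Multiply $[\Omega_e]_{ii}$ by $1+t$ and subtract $t[\Omega_e]_{ii}uu^T$ from $\Psi_e$. This preserves $\Sigma_e$ and multiplies the component of $i$ by $1+t$.

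In the second case we change both components, so we may assume that $i$ precedes $j$ in a topological order. Scale so that $g=A\Gamma u=A_i+\beta A_j$ with $\beta\ne0$, and put $A_i'=A_i+tA_j$. Expanding shows that
$$A_iA_i^T=\frac{\beta}{\beta-t}A_i'A_i'^T+t\beta\,A_jA_j^T-\frac t{\beta-t}\,gg^T .$$
The matrix $A'=A(\mathrm{Id}+t\,\mathbf e_j\mathbf e_i^T)$ is unit triangular in the same order. It corresponds to an acyclic $B'$ with $B'_{ji}=B_{ji}+t$. Put $\Gamma'=A'^{-1}A\Gamma$ and $\eta'^e=A'^{-1}A\eta^e$, and set
$$[\Omega'_e]_{ii}=\frac{\beta[\Omega_e]_{ii}}{\beta-t},\qquad[\Omega_e']_{jj}=[\Omega_e]_{jj}+t\beta[\Omega_e]_{ii},\qquad\Psi_e'=\Psi_e-\frac{t[\Omega_e]_{ii}}{\beta-t}uu^T .$$
The covariances are unchanged.

In both cases, positivity and the target set persist for small $|t|$. ∎

## C Proofs of Theorem 6 and Proposition 7

Part (a) is Proposition 5. For part (b), assume the three-children condition. For $J\subseteq\mathcal I$, define $\mathcal L_J$ by (2.2) with $J$ in place of $\mathcal I$, and put
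$$E_e^J=D_e-\sum_{i\in\mathcal I\setminus J}\lambda_{e,i}a_ia_i^T,\qquad\mathcal R_J(c)=\mathrm{span}\{E^J_ec\}_{e\ge2}\subseteq\mathcal L_Jc .$$
Note that
$$\mathcal L_Jc=\mathrm{span}\{a_i:i\in J,\ a_i^Tc\ne0\}+\begin{cases}G&\text{if }c\not\perp G,\\0&\text{if }c\perp G.\end{cases} \tag{C.1}$$
We use three lemmas.

**Lemma 12 (No accidental rank drops).** *For almost all perturbations, simultaneously for all $J$ and all $c\in\mathbb R^p$,*
$$\dim\mathcal R_J(c)\ge\min\{\dim\mathcal L_Jc,\ h+2\}.$$

*Proof.* Fix $J$. The map from perturbations to $(E_e^J)_{e\ge2}$ is the restriction of an affine surjection onto $\mathcal L_J^{m-1}$. It suffices to exclude a null set there.

Partition the vectors $c$ into finitely many classes, according to which $a_i$, $i\in J$, are orthogonal to $c$ and whether $c\perp G$. By (C.1), $U=\mathcal L_Jc$ is constant on a class. We may assume $u=\dim U\ge1$.

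A vector in the linear span of the class that is orthogonal to $U$ is orthogonal to $G$ and to all $a_i$, $i\in J$. It is therefore annihilated by $\mathcal L_J$. Hence the surjections $Y\mapsto Yc$ from $\mathcal L_J$ to $U$, for $c$ in the class, form up to scale a semialgebraic family of dimension at most $u-1$.

Put $r=\min\{u-1,h+1\}$. For one such surjection, the tuples whose images have rank at most $r$ have codimension
$$(u-r)(m-1-r)\ge(u-r)(h+2)\ge(u-r)+h+1\ge u .$$
Their union over the family has positive codimension. ∎

Fix perturbations that satisfy Lemma 12. Excluding a further null set, assume that $\lambda_{e,i}\ne0$ for $e\ge2$, and that any $h+2$ or fewer of the vectors $\lambda_i=(\lambda_{e,i})_{e\ge2}$ are linearly independent.

**Lemma 13 (Competing models).** *Let $\mathcal L'$ be defined as in (2.2) from any basis $(a_j')$, any set $\mathcal I'$ and any subspace $G'$ with $\dim G'\le h$. If all $D_e$ lie in $\mathcal L'$, then $\mathcal L\subseteq\mathcal L'$.*

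*Proof.* Let $(c_j')$ be the dual basis. Then $\mathcal R_{\mathcal I}(c_j')$ lies in $G'+\mathbb Ra_j'$, and in $G'$ if $j\notin\mathcal I'$. Its dimension is at most $h+1$, so it equals $\mathcal Lc_j'$ by Lemma 12.

Given $Y\in\mathcal L$, we can thus choose $t_j$, zero outside $\mathcal I'$, with $Yc_j'-t_ja_j'\in G'$. The symmetric matrix $Y-\sum_jt_ja_j'a_j'^T$ maps a basis into $G'$, so it lies in $\mathbb S(G')$. ∎

**Lemma 14 (Decomposition given $G$).** *For $G'=G$, step 3 of Algorithm 1 almost surely returns the vectors $\pm a_i$, $i\in\mathcal I$.*

*Proof.* Put $w_i=\Pi a_i$, so that $D_e\Pi=\sum_i\lambda_{e,i}a_iw_i^T$. The $w_i$ are nonzero and pairwise non-parallel. Every maximal independent subfamily omits at most $h$ of them.

If $c\perp U$, then $\sum_l(a_l^Tc)\lambda_lw_l^T=0$. Fix $i$ and a maximal independent subfamily containing $w_i$. Multiply by a vector dual to $w_i$ in this subfamily. At most $h+1$ of the $\lambda_l$ remain, so $a_i^Tc=0$. Thus $U=\mathrm{span}\{a_i\}_{i\in\mathcal I}$.

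For $Q\in\mathbb S(U)$, write $\theta_{ll'}=a_l^TQa_{l'}$. Then $Q\in\mathcal Q$ exactly when, for all $y,y'$,
$$\sum_{l,l'}\theta_{ll'}\big(y^Tw_l\;y'^Tw_{l'}-y^Tw_{l'}\;y'^Tw_l\big)\lambda_l\lambda_{l'}^T=0 .$$
For $i\ne j$, take $y,y'$ dual to $w_i,w_j$ in a maximal independent subfamily containing both. At most $h+2$ indices remain, so the remaining matrices $\lambda_l\lambda_{l'}^T$ are independent. The coefficient at $(i,j)$ gives $\theta_{ij}=0$. Conversely, every diagonal $\theta$ satisfies the equations.

Hence $\mathcal Q$ consists of all forms on $U$ that are diagonal in the basis $(a_i)$. Two random such forms have distinct generalized eigenvalues, with eigenvectors $a_i$. ∎

*Proof of Theorem 6(b).*

**Identification.** For a competing model in Definition 1, Lemma 13 gives $\mathcal L\subseteq\mathcal L'$. Also $\dim\mathcal L'\le|\mathcal I|+\binom{h+1}2=\dim\mathcal L$. Therefore $\mathcal L'=\mathcal L$, $\dim G'=h$, $|\mathcal I'|=|\mathcal I|$, and the sum defining $\mathcal L'$ is direct.

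By Lemma 4, $G'$ lies in the union of $G$ and finitely many lines. Since $h\ge2$, we get $G'=G$. Each $a_j'$ with $j\in\mathcal I'$ lies outside $G$ by directness, so it equals some $\pm a_i$. The two direct sums have the same summands, and the components agree.

**Deflation.** Suppose the current tuple is $(E_e^J)$ and $\dim\mathcal R_J(c)=1$. By Lemma 12 and (C.1), $c\perp G$ and $a_i^Tc\ne0$ for exactly one $i\in J$. Step 1 then subtracts exactly $\lambda_{e,i}a_ia_i^T$. So it stops after at most $p$ rounds, at some tuple $(E^J_e)$.

**The space $G$ is a candidate.** If $J=\emptyset$, then $\mathcal R_J(\mathbf e_j)=G$ for any $\mathbf e_j\not\perp G$. Otherwise let $i$ be the first element of $J$ in a topological order. Then $\mathbf e_i$ is orthogonal to $a_l$ for $l\in J\setminus\{i\}$, but not to $a_i$. Since deflation has stopped, $\mathbf e_i\not\perp G$. Thus $\mathcal R_J(\mathbf e_i)=G+\mathbb Ra_i$.

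Suppose $J=\{i\}$. The vectors $\mathbf e_j+t\mathbf e_i$, $j\ne i$, that are orthogonal to $a_i$ span $a_i^\perp$. One of them, $c$, is therefore not orthogonal to $G$, and $\mathcal R_J(c)=G$. For all but finitely many $t$ the dimension is $h+1$, so $c$ is a probe.

Suppose instead that $J$ has a second element $j$ in the order. Choose $c=\mathbf e_j+t\mathbf e_i\perp a_i$. Among $l\in J$, only $l=j$ has $a_l^Tc\neq0$, so $\dim\mathcal R_J(c)\le h+1$. For all but finitely many $t$, the space (C.1) is $G+\mathrm{span}\{a_i,a_j\}$, of dimension $h+2$. By Lemma 12, $c$ is a probe. Since deflation has stopped, $c\not\perp G$. Hence $\mathcal R_J(c)=G+\mathbb Ra_j$ and $\mathcal R_J(c)\cap\mathcal R_J(\mathbf e_i)=G$.

**Output.** Lemma 14 shows that $G$ is accepted. Let $G'$ be accepted with $\dim G'\le h$, and extend its vectors $a_i'$ to a basis. Lemma 13 gives $\mathbb S(G)\subseteq\mathcal L'$. Applied to $\mathcal L'$, Lemma 4 gives $G\subseteq G'$. So $G'=G$. There are at most $p^6$ candidates, each handled by linear algebra. ∎

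*Proof of Proposition 7.* First let $p=h+2$. Fix a $\Gamma$ satisfying the condition, put $\eta^e=0$, and let $B$ range over strictly lower triangular matrices. The polynomial map $(B,(\Omega_e,\Psi_e)_e)\mapsto(\Sigma_e)_e$ has a domain of dimension $\binom p2+m(N-p+1)$. This exceeds $mN$ because $m<p/2$.

By the constant rank theorem, the fiber through almost every point has positive dimension. Given $B$, the covariances determine the other parameters, since (2.2) is direct. So $B$ varies along these fibers, and Fubini's theorem gives the claim. For larger $p$, add isolated unconfounded variables. ∎

## D Proof of Corollary 8

Each row of $\mathrm{Id}-B$ has at most $d+1$ nonzero entries. A nonzero vector in $\mathrm{col}(\Gamma)$ with at most two nonzero entries would thus give one in $T$ with at most $2d+2$. So the three-children condition holds, and Theorem 6 supplies $G$ and $A(\Omega_e-\Omega_1)A^T$.

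It remains to find $\Theta=(A\Omega_1A^T)^{-1}$. The columns of $\Sigma_1\Theta-\mathrm{Id}$ lie in $G$. Hence $T=\Theta G=\Sigma_1^{-1}G$ is known, and $\Theta\mathbf e_j\in\Sigma_1^{-1}\mathbf e_j+T$. This column has at most $d+1$ nonzero entries, so it is the unique sparsest vector in that affine space.

For generic $\Gamma$, $T$ is a generic subspace of dimension $h$. Its nonzero vectors have at least $p-h+1$ nonzero entries, which exceeds $2d+2$ when $h+2d+2\le p$.

Under the assumption of Taeb et al., every nonzero $v\in T$ satisfies
$$\|v\|_\infty\le\max_j\|P_T\mathbf e_j\|^2\,\|v\|_1<\|v\|_1/(32d).$$
So $v$ has more than $2d+2$ nonzero entries, and any $d+1$ of them carry less than half of $\|v\|_1$. Therefore $\Theta\mathbf e_j$ is the unique $\ell_1$-minimizer in its affine space, and a linear program finds it. ∎

## E Proofs of Theorem 9 and Corollary 11

We write $s\lesssim t$ if $s\le K_0t$ for a universal polynomial $K_0$ in $p,1/\kappa,1/\alpha$. By enlarging $K$, we may assume that $\rho$ is smaller than any fixed inverse polynomial in these quantities. Otherwise (a) is trivial and (b) is vacuous.

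### E.1 Preliminaries

**Lemma 15 (Relative error of $\hat C$).** *With probability at least $1-\alpha$,*
$$\tfrac12C-\tau\,\mathrm{Id}\preceq\hat C\preceq2C+\tau\,\mathrm{Id}. \tag{E.1}$$

*Proof.* Let $\Delta$ be the $N\times m$ matrix with columns $(\Sigma_e-\bar\Sigma)/\sqrt m$, so that $C=\Delta\Delta^T$. Let $\Xi_1,\Xi_2$ have as columns the errors of the two sample second moments, divided by $\sqrt m$. All these columns are independent and centered, with mean squared norm at most $s/m$, where $s=3\mu/n$.

Let $J$ be the centering projection on $\mathbb R^m$, and let $P$ project onto the row space of $\Delta$. Then
$$\langle Y,(\hat C-C)Y\rangle=\langle\Delta^TY,P(\Xi_1+\Xi_2)^TY\rangle+\langle Y,\Xi_1J\Xi_2^TY\rangle .$$
In absolute value this is at most $\frac12\langle Y,CY\rangle+W\|Y\|^2$, where
$$W=\tfrac12\|(\Xi_1+\Xi_2)P\|_F^2+\|\Xi_1J\Xi_2^T\|_F .$$
Since $\operatorname{rank}P\le\min\{N,m\}\le p\sqrt m$, the first term has mean at most $ps/\sqrt m$. Since $\|J\|_F^2\le m$, the second has mean at most $s/\sqrt m$. Thus $\mathbb EW\le\alpha\tau$, and Markov's inequality applies. ∎

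Work on the event (E.1). Inverting it gives
$$\tfrac12\operatorname{dist}(Y,\mathcal V)\le\|Y\|_{\hat C}\le\|Y\|\ \text{ for all }Y,\qquad\|Y\|_{\hat C}\le\rho\ \text{ for }Y\in\mathcal E. \tag{E.2}$$

If target $i$ meets A2, then $a_ia_i^T\in\mathcal E$. Indeed, $\langle Y,CY\rangle$ is the variance of $\langle Y,\Sigma_e\rangle$ across environments. This variable is $\|A_i\|^2\langle Y,a_ia_i^T\rangle[\Omega_e]_{ii}$ plus an affine function of the regressors in A2, and $\|A_i\|\ge1$.

The rest of the proof uses only (E.2), $\mathcal V\subseteq\mathcal L$ and $a_ia_i^T\in\mathcal E$, together with A1 and A3.

We also verify the claim about (4.1). Under A1 and A2, $\mathcal V\cap\mathbb S(G)=A\Gamma\,\mathcal U\,\Gamma^TA^T$. So each unit $g_0\in G$ with $g_0g_0^T\in\mathcal V$ has a unit $v_0\perp g_0$ with $g_0\vee v_0\in\mathcal V$. For all unit $g$ near $g_0$, this matrix is within $1/(8\Lambda)$ of some admissible $g\vee v$. Finitely many such neighborhoods cover the compact set of all $g_0$. Choose $\sigma$ so that the finitely many matrices lie in $\mathcal E$, and $\nu$ so that the neighborhoods contain every $g$ in A3.

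### E.2 Proof of part (a)

Fix a target as in (a), and write $a=a_i$ and $Q=Q_i$. Evaluation at $a$ is feasible in step 1. Mixing it with the uniform measure on the sphere, with weight $\rho^2$, gives a strictly feasible point with slack polynomial in $\rho$ and $1/p$. The ellipsoid method therefore solves step 1 in time polynomial in $p$ and $\log(1/\rho)$.

Put $\|\phi\|_*=(\tilde{\mathbb E}\phi^2)^{1/2}$ for $\deg\phi\le3$. This seminorm satisfies the Cauchy–Schwarz inequality. For quadratic forms $f$, it satisfies $\|f\|_*\le\|F\|$ and $\|f\,y^Tx\|_*\le\|y\|\|f\|_*$. Also $\|f\|_*\le\|F\|_\rho$ and $\|F\|\le\rho^{-1/2}\|F\|_\rho$.

**Step 1: localization at $a$.** For $R\in\mathcal L^\perp$, (E.2) gives $\langle R,Y\rangle^2\le4\|R\|^2\|Y\|_{\hat C}^2$. The difference of the two sides is a sum of squares of linear forms in $Y$. Substituting $Y=xx^T$ gives $\|r\|_*\le4\rho\|R\|$. By (2.3),
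$$\|q\,v^Tx\|_*\le4\Lambda\rho\qquad\text{for unit }v\perp a. \tag{E.3}$$

Let $(v_l)$ be an orthonormal basis of $a^\perp$. For any $Z\in\mathbb S$, the form $z(x)-z(a)\|x\|^2$ vanishes at $a$. It can therefore be written as $\sum_l(v_l^Tx)(y_l^Tx)$ with $\|y_l\|\le4\|Z\|$. Cauchy–Schwarz and (E.3) give, for every quadratic form $f$,
$$\big|\tilde{\mathbb E}[(z-z(a))\,qf]\big|\lesssim\rho\,\|Z\|\,\|f\|_* . \tag{E.4}$$

**Step 2: the maximizer gives weight to $a$.** Let $M$ be the operator representing $\langle\cdot,\cdot\rangle_\rho$, and put $\ell=\langle aa^T,M^{-1}aa^T\rangle$. Mix $\tilde{\mathbb E}$ with evaluation at $a$, with weight $t=1/N$. This multiplies $\det M$ by at least $(1-t)^{N-1}t\ell\ge\ell/(\mathrm eN)$. Near-optimality gives $\ell\le \mathrm e^2N\le8N$, that is,
$$|f(a)|\le\sqrt{8N}\,\|F\|_\rho\qquad\text{for all }F. \tag{E.5}$$
In particular, $\bar Q=Q/\|Q\|_\rho$ is $Q$ times a factor of at most $\sqrt{8N}$.

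**Step 3: an approximate eigenvector.** Define the self-adjoint operator $\mathsf T_Z$ by $\langle F,\mathsf T_ZF'\rangle_\rho=\tilde{\mathbb E}[zff']$. We have
$$\langle F,\mathsf T_ZQ-z(a)Q\rangle_\rho=\tilde{\mathbb E}[(z-z(a))qf]-\rho\,z(a)\langle F,Q\rangle .$$
By (E.4),
$$\|\mathsf T_Z\bar Q-z(a)\bar Q\|_\rho\lesssim\sqrt\rho\,\|Z\|. \tag{E.6}$$

Let $\mathsf J_Z$ be the compression of $\mathsf T_Z$ to the $\langle\cdot,\cdot\rangle_\rho$-orthogonal complement of $\bar Q$. Take $F$ in this complement with $\|F\|_\rho=1$. Then $|\tilde{\mathbb E}[qf]|=\rho|\langle Q,F\rangle|\lesssim\sqrt\rho$. Using (E.4) with $Z=F$, and then (E.5), we obtain
$$|\tilde{\mathbb E}[qf^2]|\lesssim|f(a)|\sqrt\rho+\rho\|F\|\lesssim\sqrt\rho .$$
So $\mathsf J_Q$ has operator norm $\lesssim\sqrt\rho$.

**Step 4: a spectral gap.** Write the Gaussian matrix as $Z=Z'+\zeta Q/\|Q\|$, with $\zeta$ standard normal and independent of $Z'$. Note that $1\le\|Q\|\le\kappa^{-2}$. Given $Z'$, the variable $z(a)=z'(a)+\zeta/\|Q\|$ has density at most $\kappa^{-2}/2$. Except with probability $\alpha/(2p)$, it is at distance at least $\gamma=\alpha\kappa^2/(2pN)$ from the spectrum of $\mathsf J_{Z'}$.

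Also $\|Z\|^2\le2N/\alpha$, except with probability $\alpha/2$. With probability at least $1-\alpha$, these events hold for all targets under consideration.

By Step 3, $\mathsf T_Z$ then differs from the block-diagonal operator $z(a)\oplus\mathsf J_{Z'}$ by $\lesssim\sqrt\rho$. The latter has the simple eigenvalue $z(a)$, with eigenvector $\bar Q$ and gap at least $\gamma$. By the Weyl and Davis–Kahan inequalities, some $F=\pm F_l$ satisfies $\|F-\bar Q\|_\rho\lesssim\sqrt\rho$.

**Step 5: rounding.** Write $f=\bar q+w$, so that $\|w\|_*\lesssim\sqrt\rho$. The matrix $S=\tilde{\mathbb E}[f^2xx^T]$ is positive semidefinite. Its trace $\|f\|_*^2$ is at least $1/2$, because $\|\bar q\|_*^2=1-\rho\|\bar Q\|^2$.

Use $f^2=\bar q(\bar q+2w)+w^2$ and (E.3). For unit vectors $v\perp a$ and $y$,
$$|v^TSy|\le\|\bar q\,v^Tx\|_*\,\|\bar q+2w\|_*+\|w\|_*^2\lesssim\rho .$$
Take $y$ to be the top eigenvector, whose eigenvalue is at least $1/(2p)$. Then $|v^Ty|\lesssim\rho$ for all unit $v\perp a$. ∎

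### E.3 Proof of part (b)

The function $b$ is $4$-Lipschitz on the unit sphere. To see this, transport $v$ by the planar rotation taking one point to the other and use $\|\cdot\|_{\hat C}\le\|\cdot\|$. By (2.4) and (E.2), $b(a_i)\ge1/(2\Lambda)$. The vectors from part (a) have $\|xx^T\|_{\hat C}\lesssim\rho$, so they pass both tests.

Conversely, let $x$ pass both tests. Then $\operatorname{dist}(xx^T,\mathcal V)\le2\sqrt\rho$. Suppose that $|q_i(x)|<\rho^{1/4}$ for all targets, and let $\Pi$ project onto $G^\perp$. The map
$$Y\mapsto\Pi Y-\sum_{i\in\mathcal I}\langle Q_i,Y\rangle\,\Pi a_ia_i^T$$
vanishes on $\mathcal L$ and has norm $\lesssim1$. Applying it to $xx^T$ gives $\|\Pi x\|\lesssim\rho^{1/4}$. So some unit $g\in G$ satisfies $\|x-g\|\lesssim\rho^{1/4}$ and $\operatorname{dist}(gg^T,\mathcal V)\le\nu$. By A3, $b(g)\le1/(8\Lambda)+\rho$. Then $b(x)<1/(4\Lambda)$, a contradiction.

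Hence some $|q_i(x)|\ge\rho^{1/4}$, and (2.4) gives $\operatorname{dist}(x,\mathbb Ra_i)\lesssim\rho^{1/4}$. Since $\|a_i\pm a_j\|\ge\sqrt2\kappa$ for $i\ne j$, the scan retains exactly one vector per target. This vector minimizes $\|xx^T\|_{\hat C}$ in its cluster, so $\|xx^T\|_{\hat C}\lesssim\rho$. It also has $q_i(x)\ge1/2$. A second use of (2.4) gives error $\lesssim\rho$.

Finally, let $\mathcal I=[p]$. The matrix $[a_1,\dots,a_p]^{-1}=\mathrm{diag}(\|A_i\|)(\mathrm{Id}-B)$ has operator norm at most $1/\kappa$ and diagonal entries at least $1$. Every other ordering of its rows has a zero on the diagonal. The estimated inverse differs from it by $\lesssim\rho$, up to row order and signs. Step 5 therefore selects the right order, and $\|\hat B-B\|\lesssim\rho$. ∎

### E.4 Proof of Corollary 11

Cumulants add over independent summands, so
$$\mathcal K=\sum_ik_i\,a_ia_i^T\otimes a_ia_i^T+\mathcal K_H ,$$
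where $|k_i|\ge k_0$ and $\mathcal K_H$ is self-adjoint with range in $\mathbb S(G)$. Thus $\mathcal V\subseteq\mathcal L$ and $\mathcal KQ_i=k_ia_ia_i^T$. It follows that $\|\mathcal KY\|\ge\kappa^2k_0|\langle a_ia_i^T,Y\rangle|$, so $a_ia_i^T\in\mathcal E$.

The sample fourth moment has expected error at most $\mu/\sqrt n$. Each of the three products of second moments has expected error at most $3\mu/\sqrt n$. Hence $\|\hat{\mathcal K}-\mathcal K\|\le10\mu/(\alpha\sqrt n)=\sqrt{\tau/2}$ with probability at least $1-\alpha$. On this event,
$$\tfrac12\|\mathcal KY\|^2-\tau\|Y\|^2\le\|\hat{\mathcal K}Y\|^2\le2\|\mathcal KY\|^2+\tau\|Y\|^2 .$$
This is (E.1), and Sections E.2 and E.3 apply. ∎

## F Proof of Theorem 10

**Construction.** Let $g_1=(0,1,2,3)^T$ and $g_2=(1,1,1,1)^T$. Every nonzero combination of them has at least three nonzero entries. For $t\in(0,1]$ and small $\theta\ge0$, put
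$$s=\sqrt{1-\theta^2t},\qquad a^\theta=s\,\mathbf e_1+\theta t\,g_1,\qquad g^\theta=s\,g_1-\theta\,\mathbf e_1,\qquad W_\theta=g^\theta g^{\theta T}+g_2g_2^T .$$
Expanding shows that $a^\theta a^{\theta T}+tW_\theta$ does not depend on $\theta$.

Let $\omega_e$ cycle through $\{2,3\}^4$, and let the $\xi_e$ be independent uniform signs. Define
$$\Sigma_e=\omega_{e,1}a^\theta a^{\theta T}+\sum_{i\ge2}\omega_{e,i}\mathbf e_i\mathbf e_i^T+t(\omega_{e,1}+\xi_e)W_\theta=\Sigma_e^0+t\,\xi_eW_\theta .$$
Here $\Sigma_e^0\succeq2\,\mathrm{Id}$ depends on neither $\theta$ nor $\xi$. This is a model (2.1) with $B^\theta=(\theta t/s)\,g_1\mathbf e_1^T$, $A\Gamma=[g^\theta,g_2]$ and $\psi_e=t(\omega_{e,1}+\xi_e)>0$.

**Assumptions.** Fix a small constant $\theta_0>0$ and take $\theta\in\{0,\theta_0\}$. The vectors above are within $O(\theta_0)$ of their values at $\theta=0$, uniformly in $t$. So A1 and the moment bound hold with fixed constants.

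We have $\mathcal V\subseteq\sum_i\mathbb R\,a_ia_i^T+\mathbb RW_\theta$. This space contains no $gg^T$ with $0\ne g\in G$, because (2.2) is direct and $W_\theta$ has rank two. By compactness, A3 holds vacuously for a fixed $\nu$.

The empirical covariance of $(\omega_e,\omega_{e,1}+\xi_e)$ converges in probability to a nonsingular matrix that does not depend on $t$ or $\theta$. So A2 holds for a fixed $\sigma$ with probability at least $0.95$, once $m\ge m_0$.

**Indistinguishability.** Let $\mathbb P_\theta$ be the law of the data averaged over $\xi$, and let $\mathbb Q$ be the Gaussian law with covariances $\Sigma^0_e$. The matrices $M_e=(\Sigma_e^0)^{-1/2}W_\theta(\Sigma_e^0)^{-1/2}$ have bounded norm. For small $nt^2$, Gaussian integration gives
$$1+\chi^2(\mathbb P_\theta,\mathbb Q)=\prod_{e=1}^m\frac{\det(\mathrm{Id}-t^2M_e^2)^{-n/2}+\det(\mathrm{Id}+t^2M_e^2)^{-n/2}}2\le\exp\big(O(mn^2t^4)\big).$$

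Take $t=c_1n^{-1/2}m^{-1/4}$ with $c_1$ small. Then $\mathbb P_0$ and $\mathbb P_{\theta_0}$ are within $0.1$ in total variation, while $\|B^{\theta_0}-B^0\|\ge\theta_0t$. Under one of them, any estimator errs by at least $\theta_0t/2$ with probability at least $0.45$. Discarding the sign sequences that violate A2 loses at most $0.05$. Some admissible sequence therefore has error probability at least $0.4$. ∎
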